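\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,geometry}

\newcommand{\I}{\imath}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Convex Hulls of Bounded Rank-One Hermitian Matrices]{Convex Hulls of Rank-One Hermitian Matrices with Magnitude and Angle Bounds beyond Two Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Atamt\"urk and Oren described the convex hull of the $2\times2$ rank-one positive semidefinite Hermitian matrices with bounded magnitudes and a bounded phase angle difference. We study the same set on a graph, where their result is the case of one edge. For a star with any number of edges we give an explicit second-order cone description of the hull. For nondegenerate bounds, no other connected graph has such a description. If two cycles share an edge, the hull has no semidefinite description either, and this includes full matrices of every order $n\ge4$. When only the angles are bounded, a semidefinite description exists for all bounds if and only if $n\le3$.
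\end{abstract}

\maketitle

\section{Introduction}

Quadratic programs with complex variables often bound the magnitudes of the variables and the differences of their phase angles. Optimal power flow is the main example. Let $G=(V,E)$ be a connected simple graph. We consider the set $\mathcal J(G)$ of partial Hermitian matrices $X$ for which some $r,\theta\in\R^V$ satisfy
\begin{subequations}\label{eq:J}
\begin{alignat}{2}
&X_{ii}=r_i^2,\quad X_{ij}=r_ir_je^{\I(\theta_i-\theta_j)},&\qquad& i\in V,\ ij\in E,\\
&\ell_i\le r_i\le u_i,&& i\in V,\label{eq:mag}\\
&\underline\theta_{ij}\le\theta_i-\theta_j\le\overline\theta_{ij},&& ij\in E.\label{eq:ang}
\end{alignat}
\end{subequations}
Here $0\le\ell_i\le u_i$ and $-\pi/2<\underline\theta_{ij}\le\overline\theta_{ij}<\pi/2$. Thus $X$ lists entries of $xx^*$, where $x_i=r_ie^{\I\theta_i}$. We write $\mathcal H(G):=\conv\mathcal J(G)$. The bounds are \emph{nondegenerate} if $0<\ell_i<u_i$ for all $i$ and some $\theta$ satisfies all inequalities \eqref{eq:ang} strictly. A set is \emph{SOC-representable} if it is an affine image of the solution set of finitely many linear and second-order cone constraints. It is \emph{SDP-representable} if linear matrix inequalities are also allowed.

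Chen, Atamt\"urk and Oren \cite[Proposition 3]{CAO} determined $\mathcal H(G)$ for a single edge, by adding two linear inequalities to the natural second-order cone relaxation. These inequalities are also the lifted nonlinear cuts of Coffrin, Hijazi and Van Hentenryck \cite{CHV}. Xu, Lu, Deng and Liu \cite{XLDL} extended the description to wider and to discrete sets of angles, and Eltved and Burer \cite{EB} related the set to an extended trust region problem. Santana and Dey \cite{SD} showed that one quadratic equation over any polytope has an SOC-representable hull. For the set \eqref{eq:J}, all of these results concern one edge at a time. For real variables in a box, Anstreicher and Burer \cite{AB} described the hull of all linear and quadratic terms in up to three variables. Dey and Khajavirad \cite{DK} and Khajavirad \cite{Kh} gave sufficient conditions for the representability of sparse real hulls.

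We prove three results. First, we describe $\mathcal H(G)$ for every star and all bounds (Theorem~\ref{thm:star}). In a power network, a star carries all entries of $X$ that occur in the balance equations of one bus. For nondegenerate bounds, $\mathcal H(G)$ is SOC-representable only if $G$ is a star (Theorem~\ref{thm:soc}), so the class of graphs cannot be enlarged. Second, for nondegenerate bounds $\mathcal H(G)$ is not SDP-representable if two cycles of $G$ share an edge (Theorem~\ref{thm:sdp}). This covers the complete graph $K_n$ for $n\ge4$, whereas the real obstruction of Bodirsky, Kummer and Thom \cite{BKT} begins at order five. Third, we drop the magnitude bounds and find the exact threshold: the resulting cone of $n\times n$ matrices is SDP-representable for all angle bounds if and only if $n\le3$ (Theorem~\ref{thm:cone}).

Section~\ref{sec:hull} contains these results, and Section~\ref{sec:conc} lists what remains open. The sum-of-squares argument behind the semidefinite lower bounds is in Appendix~\ref{app}.

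\section{The Convex Hull on a Graph}\label{sec:hull}

We begin with stars, continue with the two obstructions, and end with the case in which only angles are bounded. We use throughout that both kinds of representability are preserved by affine images and by intersections with hyperplanes.

\subsection{Valid Inequalities for a Star}

Let $G$ have center $0$ and leaves $1,\dots,m$, and let $B$ be the box \eqref{eq:mag}. Define
\[
\phi(r):=(1,\ r_0,\ r_0^2,\dots,r_m^2,\ r_0r_1,\dots,r_0r_m),
\]
and write vectors of this space as $z=(\lambda,\rho,W_0,\dots,W_m,R_1,\dots,R_m)$. Let $e_j$ be the unit vector of the coordinate $W_j$. The convex cone $\mathcal K$ generated by $\phi(B)$ has a compact base, so it is closed. Let $\mu_j$ and $\omega_j$ be the midpoint and the half-length of $[\underline\theta_{0j},\overline\theta_{0j}]$. The angles separate from the magnitudes by the argument used for one edge in \cite[Theorem 2]{XLDL}.

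\begin{lemma}\label{lem:angles}
$X\in\mathcal H(G)$ if and only if some $z\in\mathcal K$ satisfies
\begin{equation}\label{eq:link}
\lambda=1,\qquad X_{ii}=W_i,\qquad |X_{0j}|\le R_j,\qquad \re(e^{-\I\mu_j}X_{0j})\ge R_j\cos\omega_j
\end{equation}
for all vertices $i$ and leaves $j$.
\end{lemma}

\begin{proof}
The conditions are convex, and points of $\mathcal J(G)$ satisfy them with $z=\phi(r)$. Conversely, $z=\mathbb E\,\phi(r)$ for a random $r\in B$. The last two conditions give $X_{0j}=R_j\,\mathbb E\,e^{\I\chi_j}$ for a random $\chi_j\in[\underline\theta_{0j},\overline\theta_{0j}]$. Take these variables to be independent, and set $\theta_0=0$ and $\theta_j=-\chi_j$. The resulting random point of $\mathcal J(G)$ has mean $X$.
\end{proof}

It remains to describe $\mathcal K$. A \emph{pattern} $\sigma$ fixes some coordinates $i\in\{0,\dots,m\}$ at a value $\sigma_i\in\{\ell_i,u_i\}$ and leaves the others free. Let $B_\sigma=[\ell^\sigma,u^\sigma]$ be the corresponding face of $B$, and let $\mathcal K_\sigma$ be the convex cone generated by $\phi(B_\sigma)$. This cone lies in the cone $\mathcal S_\sigma$ defined by
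\begin{subequations}\label{eq:S}
\begin{alignat}{3}
&\lambda\ge0,&\qquad&(\ell^\sigma_i)^2\lambda\le W_i\le(u^\sigma_i)^2\lambda,&\qquad&i=0,\dots,m,\label{eq:S1}\\
&\ell^\sigma_0\rho\le W_0\le u^\sigma_0\rho,&&\ell^\sigma_j\rho\le R_j\le u^\sigma_j\rho,&&j=1,\dots,m,\label{eq:S2}\\
&\rho^2\le\lambda W_0,&&R_j^2\le W_0W_j,&&j=1,\dots,m.\label{eq:S3}
\end{alignat}
\end{subequations}
Let $d_\sigma$ be the value of $\phi$ at the point whose fixed coordinates are $\sigma_i$ and whose free coordinates are zero. Call $\sigma$ \emph{terminal} if it fixes the center or if all of its free coordinates have lower bound zero.

\begin{lemma}\label{lem:S}
Every $z\in\mathcal S_\sigma$ can be written as $z'+\delta d_\sigma+\sum_j\delta_je_j$, where $z'\in\mathcal K$, the sum is over the free leaves, and $\delta,\delta_j\ge0$. If $\sigma$ is terminal, we may take $\delta=0$.
\end{lemma}

\begin{proof}
If $W_0=0$, then $\rho$ and all $R_j$ vanish. By \eqref{eq:S1}, either $z=0$, or $z=\lambda\phi(r)$ for the point $r\in B$ with $r_i=\sqrt{W_i/\lambda}$.

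If $W_0>0$, then $\rho>0$ by \eqref{eq:S2}, and $r:=(W_0,R_1,\dots,R_m)/\rho$ lies in $B_\sigma$. Put $\nu:=\rho^2/W_0$. If the center is fixed, then $\nu=\lambda$. Comparing coordinates gives
\[
z=\nu\phi(r)+(\lambda-\nu)d_\sigma+\sum_{j\text{ free leaf}}\bigl(W_j-R_j^2/W_0\bigr)e_j,
\]
and the coefficients are nonnegative by \eqref{eq:S3}. If all free coordinates have lower bound zero, then $d_\sigma\in\mathcal K$, and the second term can be included in $z'$.
\end{proof}

For each set $N$ of leaves we build an acyclic network. Its nodes are a source $o$ and the patterns that fix every leaf in $N$. The source has an arc to each pattern that fixes exactly $N$. A nonterminal pattern has an arc to each pattern obtained from it by fixing one more coordinate. Let $\mathcal R_N$ be the cone of all $z$ for which there are vectors $z^a$ on the arcs and scalars $\delta_j,\delta_\sigma\ge0$ such that
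\begin{subequations}\label{eq:flow}
\begin{alignat}{2}
z+\sum_{j\in N}\delta_je_j&=\sum_{a\text{ leaving }o}z^a,\label{eq:f1}\\
\sum_{a\text{ entering }\sigma}z^a+\delta_\sigma d_\sigma&=\sum_{a\text{ leaving }\sigma}z^a,&\qquad&\sigma\text{ nonterminal},\label{eq:f2}\\
z^a&\in\mathcal S_\tau,&&a\text{ an arc entering }\tau.\label{eq:f3}
\end{alignat}
\end{subequations}

\begin{proposition}\label{prop:valid}
$\mathcal K\subseteq\mathcal R_N$ for every $N$.
\end{proposition}

\begin{proof}
Let $r\in B$. Round each coordinate in $N$ randomly to one of its bounds, preserving its mean. The rounded vector $\tilde r$ satisfies
\[
\mathbb E\,\phi(\tilde r)=\phi(r)+\sum_{j\in N}(r_j-\ell_j)(u_j-r_j)e_j.
\]
Hence for any $z\in\mathcal K$ we can satisfy \eqref{eq:f1} with $z^a\in\mathcal K_\tau$, where $\tau$ is the head of $a$.

Now let $\sigma$ be nonterminal and $r\in B_\sigma$. For $p>0$, let $r(p)$ be obtained by dividing the free coordinates of $r$ by $p$. Since the center is free, $p^2\phi(r(p))$ is a quadratic polynomial in $p$ with leading coefficient $d_\sigma$. Some free coordinate has a positive lower bound, so $\{p>0:r(p)\in B\}$ is a compact interval $[p^-,p^+]$ containing $1$. At each endpoint some free coordinate is at a bound. For a random $p\in\{p^-,p^+\}$ with mean $1$,
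\begin{equation}\label{eq:scale}
\mathbb E\bigl[p^2\phi(r(p))\bigr]=\phi(r)+(1-p^-)(p^+-1)d_\sigma.
\end{equation}
So whenever the total inflow at $\sigma$ lies in $\mathcal K_\sigma$, we can satisfy \eqref{eq:f2} with $z^a\in\mathcal K_\tau$ on each outgoing arc $a=(\sigma,\tau)$. Treat the patterns in order of the number of fixed coordinates. Then \eqref{eq:f3} holds because $\mathcal K_\tau\subseteq\mathcal S_\tau$.
\end{proof}

\begin{thm}\label{thm:star}
For a star with $m$ leaves and any bounds, $\mathcal K=\bigcap_N\mathcal R_N$. Hence $\mathcal H(G)$ is described by \eqref{eq:link} and one copy of \eqref{eq:flow} for each $N\subseteq\{1,\dots,m\}$. This description has $O(m^25^m)$ variables, linear constraints and three-dimensional second-order cone constraints.
\end{thm}

\begin{proof}
Let $z\in\bigcap_N\mathcal R_N$, and let $c$ be a linear function that is nonnegative on $\mathcal K$. By Proposition~\ref{prop:valid} and the closedness of $\mathcal K$, it suffices to show $c(z)\ge0$.

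Use the network of $N:=\{j\ge1:c(e_j)<0\}$. Let $P$ be the set of its nonterminal patterns $\sigma$ with $c(d_\sigma)<0$. Every arc that enters $P$ starts in $P\cup\{o\}$. Indeed, let $(\sigma,\tau)$ be an arc with $\sigma\ne o$ and $\tau\in P$. The center is free in $\tau$, so the newly fixed coordinate is a leaf $j\notin N$. Then $d_\tau=d_\sigma+\tau_j^2e_j$, and $c(d_\sigma)\le c(d_\tau)<0$.

Add \eqref{eq:f1} to the equations \eqref{eq:f2} for $\sigma\in P$. The arcs entering $P$ cancel, and we obtain
\[
c(z)=\sum_{a}c(z^a)-\sum_{j\in N}\delta_j\,c(e_j)-\sum_{\sigma\in P}\delta_\sigma\,c(d_\sigma)\ \ge\ \sum_a c(z^a),
\]
where $a$ runs over the arcs from $P\cup\{o\}$ to a pattern $\tau\notin P$. Such a pattern is terminal or has $c(d_\tau)\ge0$. Its free leaves $j$ lie outside $N$, so $c(e_j)\ge0$. Lemma~\ref{lem:S} now gives $c(z^a)\ge0$.

There are $3\cdot5^m$ pairs $(N,\sigma)$. Each accounts for $O(m)$ arcs, and each arc for $O(m)$ variables and constraints.
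\end{proof}

\subsubsection*{Numerical Example}
Take $m=2$, all magnitudes in $[0,1]$, and both angle differences in $[-\omega,\omega]$. Since $r_0r_2\ge r_0+r_2-1\ge r_0r_1+r_2^2-1$, the convex inequality
\begin{equation}\label{eq:cut}
\re X_{02}\ \ge\ (|X_{01}|+X_{22}-1)\cos\omega
\end{equation}
holds on $\mathcal H(G)$. Consider the point
\[
X_{00}=\tfrac14,\qquad X_{11}=X_{22}=1,\qquad X_{01}=\tfrac12,\qquad X_{02}=\tfrac14e^{\I\omega}.
\]
Its block on the edge $01$ is feasible and has rank one. Its block on the edge $02$ is a convex combination of feasible blocks with $(r_0,r_2)=(1,1)$ and $(0,1)$. Setting $X_{12}=2X_{02}$ completes it to a positive semidefinite matrix. The point therefore satisfies the semidefinite relaxation and the inequalities of \cite{CAO} on both edges, but it violates \eqref{eq:cut}.

\subsubsection*{Comparison with Real Box Constraints}
Rounding a variable with a negative square coefficient to its bounds is standard, and it is used in \cite{DK}. Splitting a point between lower-dimensional faces is the method of \cite{SD}. The second-order cone description of \cite{DK} requires that no two adjacent variables have positive square coefficients. Theorem~\ref{thm:star} has no sign restriction. The step that removes it is the rescaling \eqref{eq:scale}, which works because the linear terms $r_1,\dots,r_m$ do not occur in $\phi$. By the result quoted next, appending even one of them would destroy SOC-representability for nondegenerate bounds.

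\subsection{Graphs with a Second-Order Cone Description}

Averkov \cite[Proposition 7 and Corollary 14]{Av}, building on Fawzi \cite{Fa}, proved that the cone of moments of degree at most two of a planar set with nonempty interior is not SOC-representable. In particular, neither is the convex hull of the vectors
\begin{equation}\label{eq:mom}
(r_1,\ r_2,\ r_1^2,\ r_1r_2,\ r_2^2)
\end{equation}
over a rectangle with nonempty interior.

\begin{thm}\label{thm:soc}
For nondegenerate bounds, $\mathcal H(G)$ is SOC-representable if and only if $G$ is a star.
\end{thm}

\begin{proof}
Stars are covered by Theorem~\ref{thm:star}. Any other connected graph has an edge, say $12$, each of whose ends has another neighbor. The angle bounds give the valid linear inequalities
\[
\im\bigl(e^{-\I\underline\theta_{ij}}X_{ij}\bigr)\ge0,\qquad \im\bigl(e^{-\I\overline\theta_{ij}}X_{ij}\bigr)\le0 .
\]
Since $r>0$, each is tight on $\mathcal J(G)$ exactly when its angle bound is tight. Choose a vertex $\hat\theta$ of the polytope defined by \eqref{eq:ang} and $\theta_1=0$. Impose equality in the inequalities that are tight at $\hat\theta$, and set $X_{ii}=u_i^2$ for $i\ne1,2$. The resulting face of $\mathcal H(G)$ is generated by points in which only $r_1$ and $r_2$ vary. A linear image of it is the hull of \eqref{eq:mom}, where $r_1$ and $r_2$ are read from the edges to the other neighbors.
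\end{proof}

\subsection{Graphs without a Semidefinite Description}

We use an obstruction in five real variables $v=(v_0,\dots,v_4)$. It involves the functions
\begin{equation}\label{eq:fun}
v_0,\dots,v_4,\quad v_0^2+v_1^2,\quad v_2^2+v_4^2,\quad v_3^2,\quad v_1v_2-v_0v_4,\quad v_2v_3,\quad v_3v_4,
\end{equation}
and, for $C\ge1$, the sets
\begin{align*}
D_C^+&:=\{v\in[0,1/C]^5:\ Cv_2\le v_4,\ Cv_2\le v_1\},\\
D_C^-&:=\{v\in[0,1/C]^5:\ Cv_2\le v_4,\ Cv_1\le v_2\}.
\end{align*}

\begin{proposition}\label{prop:obs}
Let $D\subseteq\R\times\R_+^4$ contain $D_C^+$ or $D_C^-$ for some $C$. Let $\Phi$ be a polynomial map on $\R^5$ such that each function in \eqref{eq:fun} is an affine function of $\Phi(v)$. Then no convex set that contains $\Phi(D)$ and lies in the closure of $\conv\Phi(D)$ is SDP-representable.
\end{proposition}

The proof is in Appendix~\ref{app}.

\begin{thm}\label{thm:sdp}
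If the bounds are nondegenerate and two distinct cycles of $G$ share an edge, then $\mathcal H(G)$ is not SDP-representable. In particular, this holds for $G=K_n$ with $n\ge4$.
\end{thm}

\begin{proof}
\emph{Step 1: Reduction to four variables.}
The graph contains two vertices joined by three internally disjoint paths, at most one of which is a single edge. Hence $V$ can be partitioned into connected parts $V_0,\dots,V_3$ such that the pairs $01,02,03,12,23$ of parts are adjacent. Take $r^\circ,\theta^\circ$ satisfying all bounds strictly, and let $x^\circ_i=r_i^\circ e^{\I\theta_i^\circ}$. For an edge $ij$ inside a part, $|x_i/x_i^\circ-x_j/x_j^\circ|^2$ is a nonnegative linear function of $X$. Pass to the face of $\mathcal H(G)$ on which all these functions vanish.

The angle intervals are shorter than $\pi$, so the points generating this face have
\[
r_i=r_i^\circ|\xi_k|,\qquad\theta_i=\theta_i^\circ+\vartheta_k\qquad(i\in V_k)
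\]
for four numbers $\xi_k=|\xi_k|e^{\I\vartheta_k}$. The magnitude bounds become $\ell_k'\le|\xi_k|\le u_k'$ with $0<\ell_k'<1<u_k'$. The angle bounds define a polyhedron $\Theta\subseteq\R^4$ with nonempty interior, by confining $\vartheta_h-\vartheta_k$ to an interval shorter than $\pi$ for each adjacent pair $hk$. The entries of $X$ are nonzero multiples of the numbers $|\xi_k|^2$ and of $\xi_h\bar\xi_k$ for the adjacent pairs.

\smallskip\noindent\emph{Step 2: Choice of a corner.}
The section $\vartheta_0=0$ of $\Theta$ is compact and closed under componentwise minima, so it has a least point. Rotate each $\xi_k$ by a constant so that this point is the origin. The constraints that are tight at the origin have the form $\vartheta_h\le\vartheta_k$. Since $\Theta$ has interior, they generate a partial order on $\{0,1,2,3\}$, whose least element is $0$. Every small $\vartheta$ that is nondecreasing along a linear extension of this order lies in $\Theta$.

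We may exchange the labels $1$ and $3$, and also the labels $0$ and $2$. If $1$ or $3$ is minimal in $\{1,2,3\}$, assume that $3$ is, and put $s=1$. Then some linear extension begins with $0,3$. Otherwise $2$ precedes both $1$ and $3$. In that case exchange $0$ and $2$, assume that $2,0,3,1$ is a linear extension, and put $s=-1$. In both cases, after normalizing $\vartheta_0=0$:
\begin{itemize}
\item[(i)] $\vartheta_1$, $s\vartheta_2$ and $\vartheta_3$ lie in $[0,\pi)$ throughout $\Theta$;
\item[(ii)] among the small vectors with $\vartheta_3=0$, the set $\Theta$ contains all those with $\vartheta_1\ge s\vartheta_2\ge0$, or all those with $s\vartheta_2\ge\vartheta_1\ge0$.
\end{itemize}

\smallskip\noindent\emph{Step 3: The obstruction.}
By (i), the equations $|\xi_0|^2=(u_0')^2$ and $\im(\xi_3\bar\xi_0)=0$ define a further face. Write its generating points as
\[
\xi_0=u_0',\qquad\xi_1=1+sv_0+\I v_1,\qquad\xi_2=u_2'-v_4+\I sv_2,\qquad\xi_3=u_3'-v_3.
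\]
Let $D$ be the set of feasible $v$, and let $\Phi(v)$ be the corresponding $X$. By (i) and the upper magnitude bounds, $D\subseteq\R\times\R_+^4$. All small $v\ge0$ with $v_2\le v_4$ satisfy the magnitude bounds. So by (ii), $D$ contains $D_C^+$ or $D_C^-$ for large $C$.

The products $\xi_k\bar\xi_0$ determine $v$ affinely. Up to signs and affine terms, the quadratic functions in \eqref{eq:fun} are $|\xi_1|^2$, $|\xi_2|^2$, $|\xi_3|^2$, $\re(\xi_1\bar\xi_2)$, $\im(\xi_2\bar\xi_3)$ and $\re(\xi_2\bar\xi_3)$. By Proposition~\ref{prop:obs}, the face $\conv\Phi(D)$ is not SDP-representable, and so neither is $\mathcal H(G)$.
\end{proof}

\begin{remark}
The case $n=4$ depends on the angles being variable. If all angles are fixed, then scaling $r$ shows that $\mathcal H(K_4)$ is generated by the facets of the box \eqref{eq:mag}. Each facet has three real variables, so this hull is SDP-representable by \cite{AB}.
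\end{remark}

\subsection{Angle Bounds without Magnitude Bounds}

Let $\mathcal C_n$ be the convex cone generated by the matrices $xx^*$ with $r\ge0$ and with $\theta$ satisfying \eqref{eq:ang} for $G=K_n$. Let $\mathcal D_5$ be the cone of real $5\times5$ positive semidefinite matrices with nonnegative entries. A matrix that spans an extreme ray of $\mathcal D_5$ either has rank one, or its nonzero off-diagonal entries form a $5$-cycle \cite{HL,BAD}. We show that the rays of the second kind do no harm in a description of $\mathcal C_3$.

Let $M$ be a real symmetric $5\times5$ matrix with unit diagonal that is copositive, so that $w^TMw\ge0$ for all $w\ge0$. Define $\psi_{ab}\in[0,\pi]$ by $\cos\psi_{ab}=-\min\{M_{ab},1\}$. This parametrization and conditions of the following kind are familiar from work on $5\times5$ copositive matrices \cite{Hi,DDGH}.

\begin{lemma}\label{lem:cycle}
\textup{(a)} For distinct indices, $\psi_{ab}+\psi_{bc}+\psi_{ca}\ge\pi$.
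\textup{(b)} If $\psi$ sums to at least $\pi$ along every $5$-cycle, then $\langle M,Z\rangle\ge0$ for all $Z\in\mathcal D_5$.
\end{lemma}

\begin{proof}
(a) Otherwise some planar triangle has angles strictly larger than these three numbers. Its outer unit normals satisfy $n_a\cdot n_b>M_{ab}$, and likewise for the other two pairs. They also satisfy $\sum w_an_a=0$ with three positive weights. This gives $w^TMw<0$, a contradiction.

(b) We may assume that $Z$ is extreme. If $Z$ has rank one, use copositivity. Otherwise decrease the numbers $\psi_{ab}$ on the cycle of $Z$ to numbers $\psi_{ab}'\ge0$ with sum $\pi$. Successive rotations by the five angles $\pi-\psi'_{ab}$ add up to $4\pi$. So there are five planar unit vectors whose Gram matrix $P$ has $P_{ab}=-\cos\psi_{ab}'\le M_{ab}$ on the cycle. Hence $\langle M,Z\rangle\ge\langle P,Z\rangle\ge0$.
\end{proof}

For $\beta>1$, put $\chi_0:=\arccos(1/\beta)$ and $L:=\pi-2\chi_0$. Define $\Psi(s):=\arccos(\beta\cos(\chi_0+s))$ for $0\le s\le L$, and $\Psi(s):=\pi$ for $s\ge L$.

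\begin{lemma}\label{lem:Psi}
$\Psi$ is nondecreasing and subadditive, and $\Psi(s)\ge s$ for $0\le s\le\pi$.
\end{lemma}

\begin{proof}
We have $\Psi(0)=0$, and on $(0,L)$
\[
\Psi'=\sqrt{1+(\beta^2-1)/\sin^2\Psi},\qquad\Psi(L-s)=\pi-\Psi(s).
\]
This proves the first and last claims, and it shows that $\Psi$ is concave on $[0,L/2]$.

Let $s_1,s_2,s_3\ge0$ have sum $L$. We claim that $\sum\Psi(s_i)\ge\pi$. If all $s_i\le L/2$, concavity gives $\Psi(s_i)\ge\pi s_i/L$. If, say, $s_3>L/2$, it gives $\Psi(s_1)+\Psi(s_2)\ge\Psi(s_1+s_2)=\pi-\Psi(s_3)$. The claim is equivalent to subadditivity for arguments with sum at most $L$. Larger sums follow by monotonicity.
\end{proof}

\begin{proposition}\label{prop:sector}
Let $0\le\alpha_1,\alpha_2\le\pi/4$. The convex cone generated by the matrices $xx^*$, $x=(x_0,x_1,x_2)$, with $0\le\theta_j-\theta_0\le\alpha_j$ for $j=1,2$ equals
\[
\{AZA^*:Z\in\mathcal D_5\},\qquad
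A:=\begin{bmatrix}1&0&0&0&0\\0&1&e^{\I\alpha_1}&0&0\\0&0&0&1&e^{\I\alpha_2}\end{bmatrix}.
\]
\end{proposition}

\begin{proof}
Up to a common phase, the admissible vectors are $x=Aw$ with $w\ge0$. This gives one inclusion. The generated cone has a compact base, so it is closed. For the other inclusion, let $Q$ be Hermitian with $x^*Qx\ge0$ for all admissible $x$, and put $M:=\re(A^*QA)$. We must show $\langle M,Z\rangle\ge0$ on $\mathcal D_5$. By adding a small multiple of the identity and rescaling the variables, we may assume that $Q$ has unit diagonal. Then $M$ is copositive with unit diagonal.

Label the columns of $A$ by $0,1,1',2,2'$, and consider a $5$-cycle $0,a,b,c,d$. By Lemma~\ref{lem:cycle}(a), $\psi_{0a}+\psi_{d0}\ge\pi-\psi_{ad}$. So by Lemma~\ref{lem:cycle}(b) it suffices to prove
\begin{equation}\label{eq:path}
\psi_{ab}+\psi_{bc}+\psi_{cd}\ge\psi_{ad}.
\end{equation}
Put $\beta:=|Q_{12}|$. If $\beta\le1$, the block of $M$ on $\{a,b,c,d\}$ is the Gram matrix of unit vectors $n_a,\dots,n_d$. Then \eqref{eq:path} is the spherical triangle inequality for $n_a,-n_b,n_c,-n_d$.

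Let $\beta>1$. We have $\psi_{jj'}=\pi-\alpha_j$ for $j=1,2$. Call the other four pairs in $\{1,1',2,2'\}$ \emph{mixed}. As $\theta_j$ ranges over $[0,\alpha_j]$, the angle $\chi:=\theta_2-\theta_1+\arg(-Q_{12})$ ranges over an interval of length $\alpha_1+\alpha_2$. The mixed entries of $M$ are the values of $-\beta\cos\chi$ at the four corners. Testing $Q$ at $(0,e^{\I\theta_1},e^{\I\theta_2})$ gives $\beta\cos\chi\le1$ on the whole interval. After a reflection and a shift by a multiple of $2\pi$, the midpoint of the interval lies in $[0,\pi]$. Its left endpoint is then $\chi_0+s$ for some $s\ge0$.

If $\chi_0+s\ge\pi/2$, the interval lies in $[\pi/2,3\pi/2]$. Each term on the left of \eqref{eq:path} is then at least $\pi/2$, and we are done. Otherwise the interval lies in $[0,\pi]$, and the mixed pairs have the $\psi$-values
\[
\Psi(s),\qquad\Psi(s+\alpha_1),\qquad\Psi(s+\alpha_2),\qquad\Psi(s+\alpha_1+\alpha_2).
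\]
The first and last belong to disjoint pairs, and so do the middle two.

\smallskip\noindent\emph{Case 1}: The path $a,b,c,d$ uses both $11'$ and $22'$. These two terms already add up to more than $\pi$.

\smallskip\noindent\emph{Case 2}: The path uses exactly one of them, say $jj'$. This is the middle edge, and the two outer edges are disjoint mixed pairs. By Lemma~\ref{lem:Psi}, one of them has value at least $\Psi(\alpha_j)\ge\alpha_j$. So the left side of \eqref{eq:path} is at least $\pi$.

\smallskip\noindent\emph{Case 3}: The path uses neither. Then $ab,bc,cd,ad$ are the four mixed pairs. By Lemma~\ref{lem:Psi}, the last value above is the largest, and it is at most the sum of the middle two. This proves \eqref{eq:path}.
\end{proof}

\begin{thm}\label{thm:cone}
$\mathcal C_n$ is SDP-representable for all angle bounds if and only if $n\le3$. The cone $\mathcal C_3$ is a finite sum of linear images of $\mathcal D_5$.
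\end{thm}

\begin{proof}
Let $n=3$. Modulo a common shift, the feasible angles form a compact polygon, possibly degenerate, whose sides are level lines of the three angle differences. The level lines through any feasible point cut the plane into six sectors. Near that point, the polygon is a union of some of these sectors, their boundary rays and their apex. By compactness, the polygon is a finite union of parallelograms, in each of which two of the differences range over intervals of length between $0$ and $\pi/4$. Any two differences share an index. So after renumbering and rotating the variables, Proposition~\ref{prop:sector} applies to each parallelogram, and $\mathcal C_3$ is the sum of the resulting cones. Smaller orders follow by projection.

For $n=4$, choose bounds that define $\theta_0\le\theta_3\le\theta_1\le\theta_2\le\theta_0+\pi/4$, and consider the face $\im X_{30}=0$. Its generators have $\theta_0=\theta_3$ or $x_0x_3=0$. In the second case, changing the angle of a zero coordinate also achieves $\theta_0=\theta_3$. Generators with $x_0\ne0$ are therefore dense among all generators. Up to a complex factor they are
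\[
x=(1,\ 1-v_0+\I v_1,\ v_4+\I v_2,\ v_3),
\]
where $v$ ranges over a set $D\subseteq\R\times\R_+^4$ that contains $D_2^-$. Put $\Phi(v)=xx^*$. The section $X_{00}=1$ of the face contains $\Phi(D)$ and lies in the closure of $\conv\Phi(D)$, so Proposition~\ref{prop:obs} applies. For $n>4$, bound all further angle differences by $\pm\pi/4$ and pass to the face on which the additional variables vanish.
\end{proof}

\subsubsection*{Numerical Example}
The natural relaxation of $\mathcal C_3$ requires $X\succeq0$ and places each entry in its sector. It is not exact. Take all angle bounds to be $\pm\pi/6$, and let $X$ have unit diagonal and $X_{01}=X_{12}=X_{20}=e^{\I\pi/6}/\sqrt3$. Its eigenvalues are $0,1,2$, so it lies in the relaxation. In a decomposition of $X$ within $\mathcal C_3$, each of these three entries of each generator would be zero or have angle $\pi/6$. Angle differences around the triangle add up to zero, so each generator would have a zero coordinate. This would give $|X_{01}|+|X_{12}|+|X_{20}|\le\frac12\operatorname{tr}X$, but $\sqrt3>3/2$.

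\section{Conclusion}\label{sec:conc}

The second-order cone description of the hull of one edge extends to every star and, for nondegenerate bounds, to no other connected graph. Semidefinite constraints cannot describe the hull once two cycles share an edge. With angle bounds alone, they describe it for all bounds exactly up to order three.

Some questions remain open. We have not decided whether $\mathcal H(K_3)$ is SDP-representable when both magnitudes and angles are bounded. For full matrices this is the only undecided order. We have also not classified SDP-representability among the other graphs whose cycles are edge-disjoint. Finally, the star description is exponential in the degree of the center, and we have not tested it computationally.

\appendix

\section{Proof of Proposition~\ref{prop:obs}}\label{app}

We combine the sum-of-squares criterion of Scheiderer \cite{Sch} with Hahn series, which were used for copositive matrices in \cite{BKT}. The additional point here is that $v_0$ has to be translated while the other variables are scaled. Let
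\[
F(y):=(1+y_1-y_2)^2+(1+y_4-y_3)^2+2y_2y_3-1 .
\]
The matrix of $F$ is a known copositive matrix on the fan graph; see \cite{SM}. The polynomial $F$ is nonnegative on $\R_+^4$. This is clear if $y_1\ge y_2$, and otherwise it follows from
\[
F(y)=(1+y_1-y_2-y_3+y_4)^2+2y_1y_3+2(y_2-y_1)y_4 .
\]
A \emph{Puiseux polynomial} is a finite real linear combination of monomials with rational exponents. The first step of the next proof follows \cite[Example 3.4]{BKT}.

\begin{lemma}\label{lem:F}
$F$ is not a sum of squares of Puiseux polynomials.
\end{lemma}

\begin{proof}
Suppose $F=\|g\|^2$ for a vector $g$ of Puiseux polynomials. Extreme terms of a sum of squares cannot cancel. So all exponents of $g$ are nonnegative, its degree is at most one, and the identity holds on $\R_+^4$.

Let $p(y_1,y_2)$ have nonnegative exponents and degree at most one, and suppose that it vanishes on the ray $y_2=1+y_1$, $y_1\ge0$. Substitute $y_i=w_i^k$ to clear denominators. The irreducible polynomial $1+w_1^k-w_2^k$ has infinitely many zeros in common with the result, so it divides it. Hence $p$ is a constant multiple of $1+y_1-y_2$, and $p=0$ if its degree is less than one.

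We have $F(y_1,y_2,0,y_4)=(1+y_1-y_2)^2+2y_4+y_4^2$. Setting $y_4=0$ shows that $g(y_1,y_2,0,0)=(1+y_1-y_2)\,g(0)$, where $\|g(0)\|=1$. Moreover, $g(y_1,y_2,0,y_4)=O(y_4^{1/2})$ as $y_4\downarrow0$ at each point of the ray. So for $0<s<1/2$, the coefficient of $y_4^s$ in $g(y_1,y_2,0,y_4)$ vanishes on the ray. Its degree is less than one, so it is zero.

Since $F$ is invariant under reversing the order of the variables, the mirrored statements hold too. Together they give
\[
g(y_1,0,0,y_4)=(1+y_1+y_4)\,g(0)+\sqrt{y_1y_4}\;b
\]
for some vector $b$. The coefficient of $y_1y_4$ in $\|g\|^2$ is therefore $2+\|b\|^2$. In $F$ it is zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
Let $\mathcal F$ be such a convex set, and suppose that it is SDP-representable. For $t=(t_0,\dots,t_4)>0$, define
\[
q_t(v):=F\Bigl(\frac{v_1}{t_1},\dots,\frac{v_4}{t_4}\Bigr)+\Bigl(\frac{v_0-t_0}{t_1}+\frac{v_4}{t_2}\Bigr)^2+\frac{v_2^2}{t_4^2}.
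\]
This function is nonnegative on $D$. Its quadratic part is
\[
\frac{v_0^2+v_1^2}{t_1^2}+\Bigl(\frac1{t_2^2}+\frac1{t_4^2}\Bigr)(v_2^2+v_4^2)+\frac{v_3^2}{t_3^2}
-\frac{2(v_1v_2-v_0v_4)}{t_1t_2}+\frac{2v_2v_3}{t_2t_3}-\frac{2v_3v_4}{t_3t_4}.
\]
So $q_t=c_t\circ\Phi$ for an affine function $c_t$ that is nonnegative on $\mathcal F$.

Write $\mathcal F$ as an affine image of a spectrahedron $\{w:M(w)\succeq0\}$. After passing to its affine hull and removing the common kernel, we may assume that $M(w)\succ0$ for some $w$. By semidefinite duality, $c_t$ pulls back to $b+\langle S,M(w)\rangle$ with $b\ge0$ and $S\succeq0$. Let $D'$ be the set $D_C^+$ or $D_C^-$ that lies in $D$. For $v\in D'$, choose a preimage $w(v)$ of $\Phi(v)$ in the spectrahedron, semialgebraically in $v$. Let the vector $h(v)$ list the constant $1$ and the entries of $M(w(v))^{1/2}$. Then $h$ is semialgebraic, and
\begin{equation}\label{eq:sos}
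\text{for every }t>0\text{ there is a square matrix }T\text{ with }q_t(v)=\|Th(v)\|^2\text{ for all }v\in D'.
\end{equation}
By Tarski's principle, \eqref{eq:sos} holds over every real closed field containing $\R$.

Put $(\gamma_0,\gamma_3,\gamma_4):=(\log2,\log3,\log5)$. Put $(\gamma_1,\gamma_2):=(\log7,\log11)$ if $D'=D_C^+$, and $(\gamma_1,\gamma_2):=(\log11,\log7)$ otherwise. These five numbers are linearly independent over $\mathbb Q$. Let $\mathbb K$ be the field of Hahn series $\sum_\gamma c_\gamma\epsilon^\gamma$ with real coefficients and well-ordered support in their rational span. This field is real closed, and $\epsilon^\gamma$ is a positive infinitesimal for $\gamma>0$. Take $t_i:=\epsilon^{\gamma_i}$, and fix a matrix $T$ over $\mathbb K$ as in \eqref{eq:sos}. The point $t$ satisfies the inequalities defining $D'$. Both $t_2/t_4$ and $\eta:=t_1t_4/(t_0t_2)$ are infinitesimal.

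Each monomial of $\mathbb K$ equals $t^a$ for a unique $a\in\mathbb Q^5$. For real $y=(y_1,\dots,y_4)>0$, define
\[
\kappa_y(t^a):=t^a\,y_1^{a_1}\cdots y_4^{a_4}\,(1-y_4\eta)^{a_0},
\]
where the last factor is a binomial series. The sum of two well-ordered sets of reals is well-ordered, and each of its elements has only finitely many representations as such a sum. So $\kappa_y$ extends term by term to a field embedding $\mathbb K\to\mathbb K$ that fixes $\R$. For the same reason, given $f,f'\in\mathbb K$, each coefficient of $f'\kappa_y(f)$ is a Puiseux polynomial in $y$.

An embedding of real closed fields preserves the order. Hence $\kappa_y$ commutes with semialgebraic functions defined over $\R$, and the point
\[
v:=\kappa_y(t)=(t_0-y_4t_1t_4/t_2,\ y_1t_1,\ y_2t_2,\ y_3t_3,\ y_4t_4)
\]
satisfies the inequalities defining $D'$. The second term of $q_t$ vanishes at $v$, so \eqref{eq:sos} gives
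\[
\bigl\|T\kappa_y(h(t))\bigr\|^2=F(y)+(y_2t_2/t_4)^2 .
\]
The right side has no negative power of $\epsilon$. Leading terms of squares cannot cancel, so no entry of $T\kappa_y(h(t))$ has one either. Taking constant terms gives $F(y)=\|g(y)\|^2$ for all $y>0$, where $g$ is a vector of Puiseux polynomials. This contradicts Lemma~\ref{lem:F}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} K.~M. Anstreicher and S.~Burer. Computable representations for convex hulls of low-dimensional quadratic forms. \emph{Math. Program.}, 124:33--43, 2010.

\bibitem{Av} G.~Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.}, 3:128--151, 2019. Numbering as in arXiv:1806.08656.

\bibitem{BKT} M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

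\bibitem{BAD} S.~Burer, K.~M. Anstreicher, and M.~D\"ur. The difference between $5\times5$ doubly nonnegative and completely positive matrices. \emph{Linear Algebra Appl.}, 431:1539--1552, 2009.

\bibitem{CAO} C.~Chen, A.~Atamt\"urk, and S.~S. Oren. A spatial branch-and-cut method for nonconvex QCQP with bounded complex variables. \emph{Math. Program.}, 165:549--577, 2017. arXiv:1705.09057.

\bibitem{CHV} C.~Coffrin, H.~Hijazi, and P.~Van Hentenryck. Strengthening the SDP relaxation of AC power flows with convex envelopes, bound tightening, and lifted nonlinear cuts. arXiv:1512.04644.

\bibitem{DK} S.~S. Dey and A.~Khajavirad. A second-order cone representable class of nonconvex quadratic programs. arXiv:2508.18435.

\bibitem{DDGH} P.~J.~C. Dickinson, M.~D\"ur, L.~Gijben, and R.~Hildebrand. Irreducible elements of the copositive cone. \emph{Linear Algebra Appl.}, 439:1605--1626, 2013.

\bibitem{EB} A.~Eltved and S.~Burer. Strengthened SDP relaxation for an extended trust region subproblem with an application to optimal power flow. arXiv:2009.12704.

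\bibitem{Fa} H.~Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.}, 175:109--118, 2019.

\bibitem{HL} C.~L. Hamilton-Jester and C.-K. Li. Extreme vectors of doubly nonnegative matrices. \emph{Rocky Mountain J. Math.}, 26:1371--1383, 1996.

\bibitem{Hi} R.~Hildebrand. The extreme rays of the $5\times5$ copositive cone. \emph{Linear Algebra Appl.}, 437:1538--1547, 2012.

\bibitem{Kh} A.~Khajavirad. Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545.

\bibitem{SD} A.~Santana and S.~S. Dey. The convex hull of a quadratic constraint over a polytope. \emph{SIAM J. Optim.}, 30:2983--2997, 2020.

\bibitem{Sch} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2:26--44, 2018.

\bibitem{SM} N.~Shaked-Monderer. SPN graphs: when copositive $=$ SPN. arXiv:1604.02172.

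\bibitem{XLDL} Y.~Xu, C.~Lu, Z.~Deng, and Y.-F. Liu. New semidefinite relaxations for a class of complex quadratic programming problems. \emph{J. Global Optim.}, 2023. arXiv:2305.09934.

\end{thebibliography}

\end{document}
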